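# A Convergence Dichotomy for the Hopfield Model in Periodic Modes of Operation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruck reduced three convergence theorems for the Hopfield model to the serial symmetric one, and exhibited exponentially long cycles in the other serial and fully parallel cases. We extend both parts of this result to all periodic modes of operation. Divide the nodes into a fixed number of groups, each of arbitrary size. Fix a connected pattern of links between groups, declare each link symmetric, antisymmetric or unconstrained, specify which groups may have thresholds, and fix a periodic order of updating the groups. For networks with real weights and no ties, exactly one of two things happens. Either every cycle lasts 1, 2 or 4 periods of the mode, and this follows from reductions to the serial symmetric case, or the cycles of arbitrary networks can be simulated with linear overhead, so that exponentially long cycles occur. A polynomial-time test tells which. When connections are allowed inside some group, only the two classical fully parallel cases have bounded cycles. In all the others, networks of order $n$ have cycles of length $\Omega(2^n)$, which is optimal up to a constant factor.

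## I. INTRODUCTION

### A. Networks and Schemes

A network $N=(W,T)$ of order $n$ has $n$ nodes with states $\pm1$, a real weight matrix $W$ and a threshold vector $T$. The *field* of node $u$ is $\sum_v w_{uv}x_v-T_u$. Updating $u$ replaces $x_u$ by the sign of its field, with $\operatorname{sgn}0=1$.

The network is *regular* if no field vanishes in any state. This is no restriction where thresholds are allowed, since they can be lowered slightly. For antisymmetric networks with $T=0$, the same hypothesis is made in [4, Lemma 2].

A convergence theorem is a statement about all networks with a given structure and mode of operation. We call such a set of hypotheses a scheme.

*Definition:* A *scheme* consists of:

- a finite connected graph $G$ with at least one edge, loops allowed, whose vertices are called *groups*;
- a type for each edge $ab$: *symmetric* ($\epsilon_{ab}=1$), *antisymmetric* ($\epsilon_{ab}=-1$) or *free*;
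- a set of groups, called *biased*;
- a *mode*, that is, a sequence $(S_t)_{t\in\mathbb Z}$ of sets of groups, of period $p$, in which every group occurs.

A *network of the scheme* has any number of nodes in each group, possibly none. Its blocks satisfy $W_{ab}=0$ if $ab$ is not an edge, and $W_{ba}=\epsilon_{ab}W_{ab}^{\mathsf T}$ if $ab$ is symmetric or antisymmetric. Thresholds are zero outside the biased groups. At time $t$, all nodes of the groups in $S_t$ are updated simultaneously.

Thus a loop at $a$ allows connections inside $a$, and makes $a$ its own neighbor. A *round* is $p$ time steps, and cycle lengths are measured in rounds. Two groups are *twins* if they are updated at the same times. The mode is *fully parallel* if all groups are twins. Periodic serial operation with zero diagonal is the case of a complete loopless graph, with one node per group and $|S_t|=1$.

### B. Three Examples

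The assertions in these examples follow from Sections II and III.

*Example 1: a slow layer.* Let $G$ be the path $c-a-b$ with symmetric edges. Update $a$ and $b$ at every step, and $c$ at every $k$th step. If $k=1$ or $k$ is even, every regular network reaches a cycle of at most two rounds. If $k\ge3$ is odd, there are exponentially long cycles.

*Example 2: antisymmetric $W$ with thresholds.* Let $G$ be one group with an antisymmetric loop, updated at every step. Without thresholds, all cycles of regular networks have length 4. With thresholds, a cycle can contain a constant fraction of all $2^n$ states.

*Example 3: overlapping pairs.* Let $G$ be a ring of $k\ge3$ groups with symmetric edges, and let $S_t=\{t,t+1\}$ modulo $k$. Each group is updated twice in a row. The results of the second updates always become constant. The first updates can nevertheless carry exponentially long cycles, although none is longer than $2^{n/k}$.

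### C. Convergence Properties

We use three classical results, in the form collected by Bruck [4].

**Theorem 1** ([1]–[4]):

1. If $W$ is symmetric with zero diagonal and the nodes are updated one at a time, in any order, then the state changes only finitely often.
2. If $W$ is symmetric, every cycle in the fully parallel mode has at most 2 steps.
3. If $N$ is regular, $W$ is antisymmetric and $T=0$, every cycle in the fully parallel mode has 4 steps.

The main theorem of [4], which builds on [5], derives parts 2 and 3 from part 1. It does the same for serial operation with a nonnegative diagonal. That paper also constructs exponentially long cycles for serial operation with antisymmetric $W$, and for fully parallel operation with arbitrary $W$. It does not treat the modes between serial and fully parallel.

For arbitrary $W$ in the fully parallel mode, cycles of length $2^n$ exist for every $n$ [6], [7]. For symmetric networks in intermediate modes, two kinds of results are known.

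- Goles and Ruz [8], and Goles, Montealegre, Ríos-Wilson and Sené [9], give sufficient conditions for convergence in terms of the connection graph, together with examples of superpolynomial cycles.
- Goles, Montealegre, Salo and Törmä [10] prove that prediction is PSPACE-complete for majority networks updated in a constant number of blocks. Ríos-Wilson and Theyssier [11] prove universality, and hence the existence of exponential cycles, for signed conjunctive networks in block-sequential modes.

These lower bounds choose the mode to suit the construction. Here the mode is given, and to our knowledge no earlier criterion covers every periodic mode.

Section II gives a test that tries to decompose a scheme into serial symmetric pieces. Section III shows that every scheme failing the test has exponentially long cycles (Theorem 3). In this sense reduction to the serial mode accounts for every bound on cycle lengths that holds for a scheme. For schemes with a loop, we also determine the longest cycle up to a constant factor (Theorem 4).

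Several ingredients are borrowed. Reduction to the serial mode is from [4], [5]. Decreasing weights and clock subnetworks are used to direct signals in symmetric networks in [12] and [10]. Our main new step obtains a clock from linear programming duality, and shows that any obstruction to doing so is a serial or fully parallel mode hidden in the given one. The dual variables resemble the Zames–Falb multipliers of control theory [13].

## II. THE MODEL AND ITS READ GRAPH

### A. Events

An *event* is a pair $e=(a,t)$ with $a\in S_t$. Let $E$ be the set of events. For $Q\subseteq E$, let $Q_a$ be the set of its events in group $a$. Events are compared by their times, and $e+j$ denotes $e$ shifted by $j$ steps. "Periodic" means invariant under a shift by a positive multiple of $p$.

For $e\in E_a$ and a neighbor $b$ of $a$, let $r_be$ be the last event of $b$ strictly before $e$. We say that $e$ *reads* $r_be$. This event is at most $p$ steps earlier than $e$, and $r_b$ is nondecreasing on $E_a$. If $x(e)$ is the state of group $a$ produced by $e$, then

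$$x(e)=\operatorname{sgn}\Big(\sum_{b}W_{ab}\,x(r_be)-T_a\Big).\tag{1}$$

A set $D$ of events is *closed* if it contains every event read by one of its members. A nonempty closed periodic set contains arbitrarily early and late events of every group. A *solution* on such a set $D$ is a periodic assignment that satisfies (1) on $D$ with no zero field. In the proofs, a *cycle* is a solution on $E$.

Let $e=(a,s)$ and $e'=(a,t)$ be consecutive events of $a$.

- Call $e'$ *idle* if no neighbor of $a$ is updated in $[s,t)$. Then $x(e')=x(e)$.
- Call $e$ *unread* if no neighbor of $a$ is updated in $(s,t]$. Then $x(e)$ influences nothing.

Deleting one such event from every round changes neither the values at the other events nor the cycle lengths. No group disappears, since each round updates all its neighbors. Repeating this yields a *trimmed* mode, with no idle or unread events.

Trimming cannot create a fully parallel mode, because a lone update between two fully parallel steps is neither idle nor unread. **From now on the mode is trimmed.**

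For an edge $ab$, the *zigzag* starting at $e\in E_a$ is the sequence $e,\ r_be,\ r_ar_be,\dots$, and similarly for $e\in E_b$.

**Lemma 1:**

(a) If $ab$ is an edge, $a\in S_t$ and $b\notin S_t$, then every zigzag of $ab$ that starts after time $t$ contains $r_b(a,t)$.

(b) If $C$ is nonempty, closed and periodic, then an event outside $C$ is read by at most one event of each group.

*Proof:* (a) The first term of the zigzag at a time $\le t$ is the last event of its group up to time $t$. It is therefore $(a,t)$ or $r_b(a,t)$.

(b) Let $e\in E_a$ read $f\in E_b\setminus C$, so that $e\notin C$. Let $e^*$ be the first event of $C_a$ after $e$, and let $g=r_be^*\in C$. Then $g$ is later than $f$, so it is not earlier than $e$. If $g$ were later than $e$, the event $r_ag\in C$ would lie in $[e,e^*)$, which is impossible. Hence $g$ is simultaneous with $e$, and $g$ is the successor of $f$ in $E_b$. So $f$ determines $e$. □

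**Lemma 2:** Suppose a network has a solution on $D$.

(a) After adding two nodes to each group and slightly changing the weights, the solution extends to a cycle of a regular network.

(b) After multiplying the old weights and thresholds by a large constant, new nodes may be attached with any prescribed weights allowed by the scheme, without disturbing the old nodes on $D$.

*Proof:* The old fields on $D$ take finitely many values, all nonzero. This gives (b).

For (a), every node $u$ now has an allowed weight $w_{uv}$ with $v\ne u$. A generic small change of these weights makes the network regular and preserves the signs of the old fields on $D$. A run started in agreement with the solution agrees with it on $D$ forever, and eventually enters a cycle. □

By (b), a new node of group $a$ may be given any linear combination of the functions $e\mapsto x_v(r_be)$, with $v$ an old node of a neighbor $b$. If $a$ is biased, a constant may be added. We call such a function an *external field*.

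A *signal* of $a$ is a function $e\mapsto x_v(r_be)$ on $E_a$ that comes from some cycle of some network of the scheme. If $a$ is biased, the constant $1$ is also a signal. By (b), every signal is the history of a node of $a$ in some cycle. Every group has a signal, since two nodes joined by weights $\pm1$ form a regular network.

### B. A Test for Convergence

The *read graph* has the events modulo $p$ as vertices, with an arc from each event to every event that it reads. Its strongly connected components are regarded as $p$-periodic sets of events. List them so that each reads only itself and earlier ones.

The test gives events *labels* $\phi(e)$, which are formal symbols with a sign. The labeling has period $2p$.

*Algorithm:*

1. If all edges are symmetric, put $\epsilon=1$. If all edges are antisymmetric and no group is biased, put $\epsilon=-1$. Otherwise reject.
2. If the mode is fully parallel, accept.
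3. Treat the components $Q$ in order.
   - *$Q$ contains no arc.* Take its two events $e$ modulo $2p$ in turn. Look for a labeled event $e'$ of the same group and a sign $\tau\in\{1,\epsilon\}$ with $\phi(r_be)=\tau\phi(r_be')$ for all neighbors $b$. If they exist, put $\phi(e)=\tau\phi(e')$. Otherwise give $e$ a new symbol.
   - *$Q$ contains an arc.* Reject unless $Q$ is serial, as defined below. For each group $a$ meeting $Q$, take a new symbol $\ell$ and label the successive events of $Q_a$ by $\ell,\epsilon\ell,\ell,\epsilon\ell,\dots$.
4. Accept.

A component $Q$ is *serial* if, for every group $a$ meeting $Q$ and every neighbor $b$, one of the following holds.

- **(inner)** We have $r_bQ_a\subseteq Q$ and $r_aQ_b\subseteq Q$, and no event of $Q_a$ is simultaneous with an event of $Q_b$. If $\epsilon=-1$, the events of $Q_a$ and $Q_b$ also alternate in time.
- **(outer)** We have $r_bQ_a\cap Q=\emptyset$, and $\phi(r_be')=\epsilon\phi(r_be)$ for all consecutive events $e,e'$ of $Q_a$.

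Trimming and the test take time polynomial in $p$ and the size of $G$.

### C. Reduction to the Serial Mode

**Lemma 3:** Let $e,e'$ be labeled events of one group, and let $\tau\in\{1,\epsilon\}$. Then $\phi(e)=\tau\phi(e')$ if and only if $x(e)=\tau x(e')$ in every cycle of every network of the scheme.

*Proof:* Write $e\approx\tau e'$ for the second property. We have

$$e\approx\tau e'\iff r_be\approx\tau\,r_be'\ \text{ for all neighbors } b.\tag{2}$$

The implication from right to left follows from (1), since $T=0$ when $\tau=-1$. The converse holds because every signal is the history of a node.

We use induction on the steps of the algorithm. For a component without arcs, (2) shows that $e\approx e+2p$. It also shows that $e$ receives an old symbol, with the correct sign, exactly when it is related to an event already labeled.

Now let $Q$ be serial. Let $\sigma(e)$ be the sign in the label of $e\in Q$, and put $y(e)=\sigma(e)x(e)$ in a given cycle.

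On an inner edge, $\eta_{ab}=\sigma(e)\sigma(r_be)$ is independent of $e\in Q_a$, and $\eta_{ba}=\epsilon\eta_{ab}$. This is trivial for $\epsilon=1$ and follows from alternation for $\epsilon=-1$. For an outer neighbor $b$, the vector $\sigma(e)x(r_be)$ is constant on $Q_a$ by induction. The vector $\sigma(e)T_a$ is constant as well. Hence

$$y(e)=\operatorname{sgn}\Big(\sum_{b\ \rm inner}\eta_{ab}W_{ab}\,y(r_be)-\hat T_a\Big),\qquad e\in Q_a,$$

with constant vectors $\hat T_a$.

The blocks $\eta_{ab}W_{ab}$ form a symmetric matrix with zero diagonal blocks. Each $r_be$ here is the last event of $Q_b$ before $e$. Nodes updated simultaneously are not connected in this matrix, so their updates can be performed one at a time. Thus $y$ is a periodic serial run of a symmetric network with zero diagonal. By Theorem 1(1), it is constant on each $Q_a$, as the labels assert.

It remains to show that no $e\in Q_a$ is related to an event $e'$ of an earlier component. Since $e$ reads an event of $Q$, the group $a$ has an inner edge $ab$. Take a cycle of the two-node network on this edge.

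Let $Z$ be the set of events of $a$ and $b$ whose zigzag meets $Q$. An event is in $Z$ if and only if the next term of its zigzag is. So negating the values on $Z$ gives another cycle. Since $e\in Z$ and $e'\notin Z$, one of these two cycles violates $x(e)=\tau x(e')$. □

**Theorem 2:** If the algorithm accepts, every cycle of every regular network of the scheme has length 1, 2 or 4.

*Proof:* In the fully parallel mode this is Theorem 1. Otherwise every event has a label, and Lemma 3 gives $x(e+2p)=x(e)$. □

In Example 1 with $k$ even, let $c$ be updated at the multiples of $k$. The first component consists of the events of $c$, the odd-time events of $a$ and the even-time events of $b$. The other events form a second component, for which $c$ is an outer neighbor of $a$. Both are serial. For odd $k\ge3$, the first component contains all events of $a$ and $b$, and the test rejects.

## III. THE DICHOTOMY

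### A. Convergence Theorems

Call a scheme *universal* if there are constants $K,L$ with the following property. Take any network of order $n$, with arbitrary weights and thresholds, and any of its cycles in the fully parallel mode. Then some regular network of the scheme, of order at most $Kn$, has a cycle in which $n$ of the nodes, inspected once every $L$ rounds, run through the given cycle.

By [6], [7], a universal scheme has networks of order $n$ with cycles of length $2^{\Omega(n)}$.

**Theorem 3:** For every scheme exactly one of the following holds.

1. The algorithm accepts, and every cycle of every regular network of the scheme has length 1, 2 or 4.
2. The algorithm rejects, and the scheme is universal.

**Theorem 4:** Suppose $G$ has a loop. The first case of Theorem 3 holds exactly when the mode is fully parallel and either all edges are symmetric, or all edges are antisymmetric and no group is biased.

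For every other scheme with a loop there is a constant $\gamma>0$ such that, for all large $n$, some regular network of the scheme of order $n$, with zero diagonal, has a cycle of length at least $\gamma2^n$.

### B. Clocks

Consider a solution on $D$, where both have period $P>2p$. The solution *marks* an event $e\in D$ if two nodes of its group disagree at the events $e+P\mathbb Z$ and at no other event of $D$.

A *clock* is such a solution together with a chain of marked events $(e_i)_{i\in\mathbb Z}$ in which $e_{i+1}$ reads $e_i$, and $e_{i+q}=e_i+P$ for some $q$. Since $P>2p$, we have $q\ge3$.

**Lemma 4:** A scheme that has a clock is universal.

*Proof:* Let $h,h'$ be the fields of the two nodes that mark $e_i$. Both are available as external fields for a new node of that group. The combination

$$h_0=|h'(e_i)|\,h+|h(e_i)|\,h'$$

vanishes on $e_i+P\mathbb Z$ and nowhere else in $D$.

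Give the new node the external field $Mh_0+\kappa h$, with $M$ large. At the events $e_i+P\mathbb Z$ the node is *open*, and its external field has any value we choose through $\kappa$. At its other events in $D$ it is *clamped* to $\operatorname{sgn}h_0$.

Let $N'$ be the network to be simulated, made regular by lowering its thresholds slightly. For each $i$ modulo $q$, create a layer of $n$ new nodes in the group of $e_i$, open at $e_i+P\mathbb Z$. The weights from layer $i-1$ into layer $i$ form the identity matrix for $i\not\equiv0$, and the matrix of $N'$ for $i\equiv0$. The scheme may force weights in the reverse direction as well.

At $e_i+jP$, layer $i$ reads the open values of layer $i-1$. It reads layer $i+1$ at an event between $1$ and $2p$ steps before $e_{i+1}+jP$, when that layer is clamped. The reverse weights therefore contribute a constant independent of $j$.

Choose each $\kappa$ to cancel this constant and, in layer 0, to supply the threshold of $N'$. Then layer 0 performs one step of $N'$ every $P$ time steps. So every cycle of $N'$ yields a solution on $D$ with $qn+O(1)$ nodes, and Lemma 2(a) finishes the proof. □

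To build clocks, choose one signal for each group, and write $\beta:E\to\{\pm1\}$ for the resulting function. Take the disjoint union of the networks that supply these signals. Add to each group $a$ a node $o_a$ with history $\beta$. We call this cycle the *background*. It makes $\beta$ and every $\beta\circ r_b$ available as external fields.

**Lemma 5:** Let $P>2p$ be a period of the background and of a closed set $D$. Take new nodes $u$, joined by weights $w_{uv}$ allowed by the scheme. Give each new node $u$ of group $a$ a real number $\theta_u$ and a $P$-periodic set $I_u\subseteq D_a$. Put

$$H_u(e)=\sum_b\ \sum_{v\text{ in }b:\ r_be\in I_v}w_{uv}\,\beta(e)\beta(r_be)-\theta_u .$$

Suppose each $H_u$ is positive on $I_u$ and negative on the rest of $D_a$. Then some solution on $D$ of period $P$ marks every event $e$ for which $e+P\mathbb Z$ is one of the sets $I_u$.

*Proof:* Put $x_u=-\beta$ on $I_u$ and $x_u=\beta$ elsewhere. Give $u$ the external field

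$$2\theta_u\beta(e)-\sum_b\sum_{v\text{ in }b}w_{uv}\beta(r_be),$$

where $v$ ranges over the new nodes. The total field of $u$ is then $-2\beta(e)H_u(e)$, which has the required sign. The nodes $u$ and $o_a$ disagree exactly on $I_u$. □

### C. The First Component

We use Gordan's theorem [14]: if finitely many real linear forms cannot be made simultaneously positive, then a nontrivial nonnegative combination of them vanishes identically.

Choose the background with $\beta=1$ on all biased groups.

**Lemma 6:** Let $P\ge20p$ be a period of the background. Suppose that no cycle of period $P$ marks every event. Then the scheme passes step 1 of the algorithm, and either the mode is fully parallel or the first component is serial.

*Proof:* For $e\in E_a$, let $\pi e$ be the latest of the events $r_ar_be$, as $b$ ranges over the neighbors of $a$. The map $\pi$ is nondecreasing on $E_a$, and $e-2p\le\pi e<e$.

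In Steps 1–3, events are taken modulo $P$. Whenever we compare their times they are within a few rounds of one another, so their order is unambiguous.

*Step 1: the dual variables.* In Lemma 5 take $D=E$, with one new node for each set $\{e\}$ and one for each set $\{\pi e,e\}$. Name the nodes by their sets.

The required inequalities are linear and homogeneous in $(w,\theta)$, and by hypothesis they have no solution. Gordan's theorem gives, for each node $I$ of each group $a$, a function $\lambda_I$ on $E_a$. It is nonnegative on $I$ and nonpositive elsewhere. These functions are not all zero, and $\sum_{I,e}\lambda_I(e)H_I(e)$ vanishes identically in $(w,\theta)$.

For nodes $I,J$ in adjacent groups $a,b$, put

$$A(I,J)=\sum_{e\in E_a:\ r_be\in J}\lambda_I(e)\beta(e)\beta(r_be).$$

The coefficients of $\theta_I$ and $w_{IJ}$ give

$$\sum_e\lambda_I(e)=0,\qquad A(I,J)+\epsilon_{ab}A(J,I)=0.\tag{3}$$

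On a free edge both $A(I,J)$ and $A(J,I)$ vanish, so (3) holds with either sign. For now, give each free edge an arbitrary sign.

*Step 2: singletons.* Write $\lambda_e$ for $\lambda_{\{e\}}$, and put $\mu(e)=\lambda_e(e)$. For distinct $e,e'$ in one group put $m(e,e')=-\lambda_e(e')\ge0$, and put $m(e,e)=0$. Then $\mu(e)=\sum_{e'}m(e,e')$.

Let $e\in E_a$ and $f=r_be$. Since $f$ does not read $e$, equation (3) for $\{e\}$ and $\{f\}$ becomes

$$\mu(e)=\sum_{e':\,r_be'=f}m(e,e')\beta(e)\beta(e')+\epsilon_{ab}\sum_{f':\,r_af'=e}m(f,f')\beta(f)\beta(f').\tag{4}$$

Add these equations over all $e$ and $b$. On the left, $m(e,e')$ occurs once for each neighbor $b$ of its group $a$. On the right, it occurs for $b$ if $r_be'=r_be$ or if $r_ar_be'=e$, with coefficient $\pm1$. These two conditions exclude each other, because $r_ar_be\ne e$.

Since the two totals are equal, every positive $m(e,e')$ occurs on the right for every $b$, with coefficient $+1$. So all terms in (4) are nonnegative. Moreover, whenever $m(e,e')>0$, each neighbor $b$ satisfies exactly one of the following:

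- **(same)** $r_be'=r_be$ and $\beta(e')=\beta(e)$;
- **(echo)** $r_ar_be'=e$ and $\beta(e')=\epsilon_{ab}\beta(e)$.

As no event is idle, (echo) holds for some neighbor. For a neighbor satisfying (same), we have $r_ar_be'=r_ar_be<e$. Hence

$$m(e,e')>0\ \Longrightarrow\ e=\pi e'.\tag{5}$$

*Step 3: pairs.* Let $e\in E_a$, $I=\{\pi e,e\}$ and $\delta=\lambda_I-\lambda_{\pi e}-\lambda_e$. We claim that $\delta=0$.

The quantity $A(\{f\},I)$ is the sum of $A(\{f\},\{\pi e\})$ and $A(\{f\},\{e\})$. Applying (3) to all three gives

$$\sum_{e':\,r_be'=f}\delta(e')\beta(e')=0\qquad\text{for every neighbor } b\text{ and every } f\in E_b.\tag{6}$$

By (5), we have $\delta\le0$ at distance more than $2p$ from $e$. The signal $\beta$ on $E_a$ is a function of $r_ce'$ for some neighbor $c$. Events reading the same event of $c$ are less than $p$ apart. So (6) with $b=c$ shows that $\delta=0$ at distance more than $3p$ from $e$.

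Suppose $\delta\ne0$, and let $e'$ be the last event of this window with $\delta(e')\neq0$. Since $e'$ is not idle, there is a neighbor $b$ for which $e'$ is the first event of $a$ to read $r_be'$. The sum (6) for $f=r_be'$ then has exactly one nonzero term, a contradiction. This proves the claim.

It follows that $\mu$ is not identically zero, and that $0\le\lambda_I(e)=\mu(e)-m(\pi e,e)$. By (5), the sum of these differences over all $e$ is zero. Therefore

$$\mu(e)=m(\pi e,e)\qquad\text{for all }e.\tag{7}$$

*Step 4: a closed set.* Let $C=\{e:\mu(e)>0\}$. By (5), (7) and $\mu(e)=\sum_{e'}m(e,e')$, we have $\pi C=C$. So $\pi$ permutes $C$ modulo $P$. It therefore permutes $C$ regarded as a periodic subset of $E$, as we do from now on. For each $e\in C$ and each neighbor $b$, the pair $(\pi e,e)$ satisfies (same) or (echo).

The set $C$ is closed. To see this, let $e\in C_a$ and $g=r_be$, and replace $e$ by the first event of $C_a$ that reads $g$. Then $\pi e$ does not read $g$, so (echo) holds and $\pi e=r_ag$. Equation (4) for $g$ now gives $\mu(g)\ge m(\pi e,e)>0$.

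The argument also shows that, for every group $a$ and every neighbor $b$, (echo) holds at some event of $C_a$.

*Step 5: signs.* At such an event, $\beta(e)=\epsilon_{ab}\beta(\pi e)$. This cannot hold for both signs, so no edge is free.

If $\epsilon_{ab}=-1$, then $\beta(e)=-\beta(\pi e)$. Hence $a$ is not biased, and every neighbor $c$ of $a$ satisfies (echo) with $\epsilon_{ac}=-1$. Since $G$ is connected, the scheme passes step 1.

When $\epsilon=-1$, (echo) holds at every event of $C$ for every neighbor. Indeed it holds for some neighbor, and the resulting change of sign excludes (same) for the others.

*Step 6: the action of $\pi$.* Assume from now on that the mode is not fully parallel. As an increasing bijection, $\pi$ moves $C_a$ back by some number $d_a\ge1$ of places. We show that $d_a=1$.

Suppose $d_a\ge2$, and let $b$ be a neighbor of $a$. No two events of $C_a$ read the same $g\in E_b$. Otherwise the first two to do so would both satisfy (echo), and $\pi$ would send both to $r_ag$. So (echo) holds at every $e\in C_a$.

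Let $e''$ be the predecessor of $e$ in $C_a$, and let $g=r_be$. Since $e''>\pi e=r_ag$, the event $e''$ is not earlier than $g$. Since $e''$ does not read $g$, it is not later. Hence $e''$ is simultaneous with $g$, and its predecessor in $E_a$ is $\pi e\in C$.

This holds for every $e''\in C_a$, so $C_a=E_a$. Each event of $a$ thus reads an event of $b$ simultaneous with its own predecessor, which means that $a$ and $b$ are twins.

Closedness now gives $C_b=E_b$. Distinct events of $b$ read distinct events of $a$, so (echo) gives $d_b=2$. By connectivity all groups are twins, a contradiction.

*Step 7: $C$ is serial.* Suppose that $e\in C_a$ and $f\in C_b$ are simultaneous, where $ab$ is an edge. Let $e^*$ and $f^*$ be their successors in $C_a$ and $C_b$.

Since $r_be^*\ge f>r_be$, (echo) holds for $(e,e^*)$. So $r_be^*\in C_b$ lies strictly between $e$ and $e^*$, and hence $f^*<e^*$. By symmetry $e^*<f^*$, which is absurd.

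If $\epsilon=-1$, (echo) puts an event of $C_b$ between any two consecutive events of $C_a$, and conversely. Thus every edge satisfies (inner) for $C$.

Finally, let $C'$ be any nonempty closed periodic set. Some adjacent groups are not twins, so Lemma 1(a) shows that $C'$ meets $C$. Closedness under $\pi$ and periodicity give $C_a\subseteq C'$ for some $a$. Closedness and connectivity then extend this to every group, so $C\subseteq C'$.

Taking $C'=C+p$ shows that $C$ is $p$-periodic. Taking for $C'$ the first component shows that $C$ is a nonempty closed subset of that component, and hence equals it. □

### D. The Later Components

**Lemma 7:** Suppose the scheme has no clock, and the algorithm reaches a component $Q$, other than the first, that contains an arc. Then $Q$ is serial.

*Proof:* Let $C$ be the first component. It has passed the test and is closed, so all edges are inner for it. In particular, $G$ has no loop. Let $D$ be the union of $Q$ and the earlier components.

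*Claim:* If $f\in Q_b$ reads $e\in Q_a$, then some $e'\in Q_a$ reads $f$, and $\beta(e')=\epsilon\beta(e)$ for every signal $\beta$ of $a$.

By Lemma 1(b), at most one event $e'$ of $a$ reads $f$. If it lies in $D$, then it lies in $Q$. Suppose the claim fails. Then either $D$ contains no such $e'$, or we can choose the background with $\beta(e')=-\epsilon\beta(e)$.

The arc from $f$ to $e$ lies on a closed walk in $Q$. Repeating this walk gives a chain $(e_i)$ in $Q$ in which $e_{i+1}$ reads $e_i$, with $e_0=e$, $e_1=f$ and $e_{i+q}=e_i+P$. We may take $P>2p$ to be a period of the background.

Apply Lemma 5 to nodes $u_1,\dots,u_q$, indexed cyclically, with $I_{u_i}=e_i+P\mathbb Z$. For $1\le i\le q$ put

$$\omega_i=q+1-i,\qquad w_{u_iu_{i-1}}=\omega_i\,\beta(e_i)\beta(e_{i-1}),\qquad\theta_{u_i}=\omega_i-\tfrac12 .$$

The reverse weights are those forced by the scheme, and all other weights are zero.

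Let $e_i'$ be the event of $D$ in the group of $e_i$ that reads $e_{i+1}$, if there is one. Since $P>2p$, it differs from $e_i$ modulo $P$. By Lemma 1(b), modulo $P$,

$$H_{u_i}(e_i)=\tfrac12,\qquad H_{u_i}(e_i')=\epsilon\,\omega_{i+1}\,\beta(e_i)\beta(e_i')-\theta_{u_i},$$

and $H_{u_i}=-\theta_{u_i}<0$ elsewhere. Here $\omega_{q+1}$ means $\omega_1$.

For $i<q$, the value at $e_i'$ is negative because $\omega_{i+1}<\theta_{u_i}$. For $i=q$, either $e_q'$ does not exist or the value is negative by the choice of $\beta$. So Lemma 5 produces a clock. This contradiction proves the claim.

Now let $ab$ be an edge that carries an arc of $Q$. By the claim, this arc extends forward in time to arbitrarily long segments of zigzags within $Q$. The set $C$ contains zigzags of $ab$ that start arbitrarily late, and it is disjoint from $Q$. By Lemma 1(a), $a$ and $b$ are twins.

A zigzag between twins contains every second event of $a$, and the events of $b$ at the remaining update times. So the events of $a$ and $b$ split into two such classes. By periodicity, one lies in $C$ and the other in $Q$. Thus $ab$ satisfies (inner) for $Q$.

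Every group $a$ that meets $Q$ has such an edge. The claim therefore gives $\beta(e')=\epsilon\beta(e)$ for all consecutive $e,e'\in Q_a$ and all signals $\beta$ of $a$.

If the edge $ac$ carries no arc of $Q$, the events $r_ce$ and $r_ce'$ are already labeled. We have just shown that $x(r_ce')=\epsilon x(r_ce)$ in every cycle. Lemma 3 gives (outer). □

*Proof of Theorem 3:* Acceptance is covered by Theorem 2.

Suppose the algorithm rejects at step 1 or at the first component. The read graph has a closed walk, since every event reads another. Choose $P\ge20p$ to be a multiple of both the duration of this walk and the period of the background. By Lemma 6, some cycle of period $P$ marks every event. Together with the walk, it is a clock.

If the algorithm rejects at a later component, Lemma 7 gives a clock. In both cases Lemma 4 shows that the scheme is universal. □

When all pairs of groups may be connected, the test has a short form.

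**Corollary 1:** Let $G$ be complete and loopless, and let the mode be trimmed. Cycle lengths of regular networks are bounded exactly in the following cases:

1. all edges are symmetric, and the mode is fully parallel or updates one group at a time;
2. all edges are antisymmetric, no group is biased, and the mode is fully parallel or sweeps through the groups one at a time in a fixed cyclic order.

*Proof:* These conditions suffice, by Theorem 1 and by the reduction in Lemma 3 applied to $Q=E$.

Conversely, suppose the algorithm accepts a mode that is not fully parallel, and let $C$ be the first component. No two groups are twins. Otherwise there would be a third group, and one of its events in $C$ would read two simultaneous events of $C$. By Lemma 1(a), no later component can then have an inner edge, so none contains an arc.

In a trimmed mode every event is read. An event outside $C$ can be read only from outside $C$. So $E\ne C$ would give a closed walk outside $C$, and hence $E=C$.

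Condition (inner) now says that one group is updated at a time. For $\epsilon=-1$, it also says that every two groups alternate, which forces a cyclic sweep. □

The new content of the corollary is the necessity of these conditions.

### E. Big Cycles

The proof of Theorem 4 uses a counter that needs only boundedly many threshold functions. It is constructed in the Appendix.

**Lemma 8:** There are an integer $s$ and a map $F:\{0,1\}^s\to\{0,1\}^2$ with the following property. For every large $k$ there are periodic binary sequences $y,z$, where $y$ has least period at least $2^{k-5}$, such that

$$(y(t),z(t))=F(\psi_1,\dots,\psi_s)\qquad\text{for all }t.$$

Here $\psi_1,\dots,\psi_s$ are fixed linear threshold functions, depending on $k$, of $z(t-4),y(t-4),y(t-5),\dots,y(t-k-3)$.

*Proof of Theorem 4:* Let $a$ have a loop. The first component is closed, so the loop is not outer. It is not inner either, because an event is simultaneous with itself. Hence the algorithm accepts only at step 2, which proves the first assertion.

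In every other case, Lemma 6 gives a cycle of some period $P\ge20p$ that marks every event. We may assume its matrix $W$ has zero diagonal. To arrange this, duplicate each node within its group and use $\begin{pmatrix}0&W\\W&0\end{pmatrix}$, as in [4].

Number the events of $a$ by the integers, and let $R\ge20$ be their number in $P$ steps. Event $t$ reads event $t-1$ through the loop. The difference of the two nodes that mark $t-1$ gives an external field supported on $t+R\mathbb Z$. So every function of period $R$ is an external field for $a$.

All further nodes are placed in $a$, and bits are encoded as $\pm1$. If the loop is free, treat it as symmetric. We join the new nodes as follows, adding the reverse weights that the loop requires.

*The register.* Nodes $Y_0,\dots,Y_{k-1}$ and $Z$ are to hold $Y_j(t)=y(t-j)$ and $Z(t)=z(t)$. The weight from $Y_{j-1}$ into $Y_j$ is $k-j$.

*The feedback.* Lemma 8 gives a threshold circuit with three layers and a fixed number of gates. The layers consist of the $\psi_i$, all $2^s$ conjunctions of their values and negations, and two disjunctions. Choose the gates so that none has a tie.

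Take $R$ copies of this circuit, with the first layers reading the register. In copy $i$, layer $j$ is open at times congruent to $i+j$ modulo $R$. At all other times a large external field clamps it to $-1$.

The two outputs of each copy feed $Y_0$ and $Z$, respectively, with weight $k$. Exactly one copy has open outputs at any time. A constant external field at $Y_0$ and $Z$ cancels the other $R-1$ copies.

*The scales.* Scale the first-layer gates down until their reverse weights contribute less than $\frac12$ in total to each register node. Scale the third-layer gates up until their fields always exceed $k$ in absolute value.

At open times, the external field of a gate supplies its threshold. In the first two layers it also cancels the contribution of the next layer, which is clamped at the time it is read. Choose the clamping fields last, and then apply Lemma 2(b).

Each register node receives its intended input with a weight that exceeds the weight from its successor, if any, by at least 1. It therefore copies that input. The open gates of the first two layers compute exactly. The third layer is not affected by the reverse weight, of size $k$, from $Y_0$ or $Z$.

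So the register at time $t-4$ determines the three open layers at times $t-3$, $t-2$ and $t-1$. These determine $Y_0(t)=y(t)$ and $Z(t)=z(t)$. The intended histories thus form a cycle.

Lemma 2(a) makes the network regular without changing the diagonal. Its order is $k+k_0$, where $k_0$ depends only on the scheme. A round has at most $p$ events of $a$, so the cycle has length at least $2^{k-5}/p$. Take $k=n-k_0$. □

The loop is needed in Theorem 4. In Example 3, the second updates form a serial first component. The first updates form another component, in which each group reads its predecessor on the ring but not its successor. This component is not serial, so the scheme is universal.

However, in a cycle, each first update is a fixed function of the previous one. The cycle length is therefore at most the number of states of the smallest group, which is at most $2^{n/k}$. Hence no single positive exponent works for all universal schemes.

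## IV. CONCLUDING REMARKS

For schemes, reduction to the serial symmetric case is a complete method: when it fails, the networks can simulate arbitrary cycles. No scheme has longest cycles whose growth lies strictly between bounded and exponential. For schemes with a loop, the longest cycle has length either at most 4 or $\Theta(2^n)$.

The lower bounds use the freedom to choose real weights and to put many nodes in a group. We have not classified aperiodic modes, networks with prescribed group sizes or weights, or networks with ties in unbiased groups. Nor have we classified schemes that allow self-connections in a group without other internal connections. Serial operation with a nonnegative diagonal reduces to our setting by [4, Lemma 1(a)].

## V. APPENDIX: PROOF OF LEMMA 8

We count through binary words, using a run of ones as a marker of the word boundary. Markers of this kind are a standard synchronization device [15].

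Put $d=\lceil\log_2k\rceil+1$ and $r=k-d-2$, so that $2k\le2^d<4k$. Call a word $b_0\dots b_{r-1}$ *admissible* if it has no $d$ consecutive ones. By a union bound, there are at least $2^r(1-r2^{-d})\ge2^{r-1}$ admissible words.

List them cyclically, in increasing order of $\sum_i b_i2^i$. Let $y$ be the concatenation of the corresponding blocks

$$b_0\dots b_{r-1}\,0\,1^d\,0,$$

each of length $k$. The run $1^d$ occurs only in the markers. So the least period of $y$ is $k$ times the number of admissible words, which is at least $k2^{k-d-3}>2^{k-5}$.

The successor of an admissible word is found as follows. Pad the word with zeros, and take the least $i<r$ such that $b_i=0$ and $b_{i+1},\dots,b_{i+d-1}$ are not all ones. Set $b_i=1$ and clear all lower bits. If there is no such $i$, the word is the largest admissible one, and all bits are cleared.

Consider three tests at time $t$:

- *start:* $y(t-d-1)\dots y(t-1)=1^d0$;
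- *stop:* $y(t-k+1)\dots y(t-k+d)=1^d$;
- *fit:* $(d-1)\,y(t-k)+\sum_{i=1}^{d-1}y(t-k+i)<d-1$.

Each is a linear threshold function of $y(t-1),\dots,y(t-k)$. The test *start* holds exactly at position 0 of a block, and *stop* holds exactly at position $r$. At a position $i<r$, *fit* is the condition in the successor rule, with the first zero of the marker serving as padding.

Call $t$ *active* if *stop* fails and either *start* holds or $z(t-1)=1$. The successor rule says that $y$, together with a periodic carry sequence $z$, satisfies

$$(y(t),z(t))=\begin{cases}(y(t-k),\,0)&\text{if $t$ is not active},\\(1,\,0)&\text{if $t$ is active and \emph{fit} holds},\\(0,\,1)&\text{otherwise.}\end{cases}\tag{8}$$

It remains to remove the dependence on the three most recent bits. At each of the times $t-3,\dots,t$, rule (8) uses four threshold functions: the three tests and the bit $k$ steps back. In each of these sixteen functions, substitute all eight possible values of $(y(t-3),y(t-2),y(t-1))$.

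This gives 128 threshold functions of $y(t-4),\dots,y(t-k-3)$. Together with $z(t-4)$, their values determine $(y(t),z(t))$ by four applications of (8), in a way that does not depend on $k$. The lemma follows with $s=129$. □
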